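\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Decentralized Q-Learning without Weak Acyclicity, Synchronization, or Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decentralized Q-learning algorithm of Arslan and Y\"uksel reaches a deterministic equilibrium of a stochastic game almost surely if the game is weakly acyclic, the decision makers revise their policies at common times, and their parameters are tuned to the game. We remove these three requirements together. In the algorithm presented here, each decision maker observes only the state and its own decisions and costs, and chooses its own schedule of revisions. The schedules may separate without bound: the time between revisions may grow polynomially for one decision maker and exponentially for another. Almost surely, the baseline policies become an exact deterministic equilibrium after finitely many revisions. This holds in all weakly acyclic and generalized weakly acyclic games. It also holds whenever a deterministic equilibrium merely exists, provided that there are two decision makers or that the graph recording who influences whom is strongly connected. For each influence graph, either the algorithm succeeds in all games that have a deterministic equilibrium, or no decentralized algorithm does.
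\end{abstract}

\section{Introduction}

This paper concerns the learning of deterministic equilibria in discounted stochastic games by decision makers (DMs) who do not observe one another and do not agree on when to update. Its starting point is the main theorem of Arslan and Y\"uksel \cite{AY}. There, each DM holds a baseline policy during an exploration phase, estimates its Q-factors, and then moves with inertia to an estimated best or better reply. Almost sure convergence to equilibrium is proved under three requirements:
\begin{enumerate}
\item the game is weakly acyclic;
\item all DMs use the same exploration phases;
\item the tolerances, experimentation probabilities, and phase lengths satisfy bounds that depend on the unknown game.
\end{enumerate}

The first two requirements have since been relaxed. Yongacoglu, Hickey, Arslan, Pavel, and Y\"uksel \cite{GenWAG} let a DM that is not best replying search at random. This enlarges the class of games to the \emph{generalized} weakly acyclic ones. They also show that a two-DM game can have a deterministic equilibrium and still lie outside that class. Yongacoglu, Arslan, and Y\"uksel \cite{Unsync} allow unsynchronized phases whose lengths lie in a common range $[T,RT]$. They obtain equilibrium with high probability in weakly acyclic games, for suitably tuned parameters.

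Other developments include finite-sample bounds for weakly acyclic games \cite{Gao}, team optimality \cite{Teams}, and approximate equilibrium in symmetric games \cite{Satisficing}, all with common phases. Payoff-based actor-critic dynamics are analyzed in \cite{Donmez} for zero-sum and identical-interest games. General games are treated in \cite{Kiremitci}, where the DMs share their phases and broadcast one bit in each.

We give one algorithm that needs none of the three requirements (Theorem~\ref{th:main}). Weak acyclicity is replaced by a weaker property, called extendability, which for generic games says only that a deterministic equilibrium exists. Genericity is not assumed, and ties are allowed. Each DM's parameters need only satisfy conditions that refer neither to the game nor to the parameters of the others. In particular, one DM may revise an unbounded number of times between two revisions of another. Theorem~\ref{th:graph} then identifies exactly the influence graphs for which existence of a deterministic equilibrium is enough for decentralized learning. Theorem~\ref{th:all} gives approximate equilibria in arbitrary games under the same schedules.

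Several ingredients come from earlier work. Exploration phases go back to regret testing \cite{FY06,GL} and were brought to stochastic games in \cite{AY}. Holding the step size constant so as to forget old data is taken from \cite{Unsync}. Resuming a random search when the environment is seen to change is an idea from repeated games \cite{FY03,HM}. It underlies trial-and-error learning \cite{Young,PY,MYP}, where discontent spreads among players who update on a common clock and whose payoffs are interdependent. What we add is a way to make a revision noticeable along every edge of the influence graph, even in degenerate games, and a proof that the resulting search terminates when the time scales of the DMs are not comparable.

Section~\ref{se:model} describes the games. Section~\ref{se:learn} presents the algorithm and the main theorem. Section~\ref{se:gen} contains the two further theorems, Section~\ref{se:ex} an example, and Section~\ref{se:end} some closing comments. The theorems are proved in the appendices.

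\section{Stochastic Dynamic Games}\label{se:model}

\subsection{Discounted Stochastic Dynamic Games}

We use the model of \cite{AY}. There are $N$ DMs and a finite state set $\mathbb X$. DM$^i$ has a finite decision set $\mathbb U^i$, a cost function $c^i(x,u)$ of the state and the joint decision $u=(u^1,\dots,u^N)$, and a discount factor $\beta^i\in(0,1)$. The state evolves according to a kernel $P[x'|x,u]$.

Let $\Delta^i$ be the set of stationary policies of DM$^i$, and let $\Pi^i\subset\Delta^i$ be the set of deterministic ones. Products over all DMs are denoted by $\Delta$ and $\Pi$. The superscript $-i$ refers to the DMs other than DM$^i$, and a superscript $S$ to the DMs in a set $S$. For $\pi\in\Delta$, put
$$J^i_x(\pi)=E_x\Big[\sum_{t\ge0}(\beta^i)^tc^i(x_t,u_t)\Big].$$
A joint policy $\pi$ is a (Markov perfect) \emph{equilibrium} if each $\pi^i$ is a best reply, that is, if it minimizes $J^i_x(\cdot,\pi^{-i})$ for all $x$. An equilibrium in $\Delta$ always exists \cite{Fink}. The set $\Pi_{\rm eq}$ of deterministic equilibria may be empty.

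The optimal Q-factors $Q^i_{\pi^{-i}}$ are the unique solution of
\begin{align}
Q(x,u^i)=E_{\pi^{-i}(x)}\Big[&c^i(x,u)\nonumber\\
&+\beta^i\sum_{x'}P[x'|x,u]\min_vQ(x',v)\Big].\label{eq:bell}
\end{align}
For a policy $\pi^i$ and an array $Q$, define
$$g(\pi^i,Q)=\max_x\Big[\sum_v\pi^i(v|x)Q(x,v)-\min_vQ(x,v)\Big],$$
and call $g^i(\pi)=g(\pi^i,Q^i_{\pi^{-i}})$ the \emph{gap} of DM$^i$. By standard dynamic programming, $\pi^i$ is a best reply if and only if $g^i(\pi)=0$, and
\begin{equation}\label{eq:gap}
J^i_x(\pi)-\min_{\tilde\pi^i\in\Delta^i}J^i_x(\tilde\pi^i,\pi^{-i})\le\frac{g^i(\pi)}{1-\beta^i}.
\end{equation}

\subsection{Extendable Games}

Let $y^i(x,u)=(c^i(x,u),P[\,\cdot\,|x,u])\in\mathbb R^{1+|\mathbb X|}$. For $j\ne i$, we say that DM$^j$ \emph{influences} DM$^i$, and write $j\to i$, if changing $u^j$ alone changes $y^i(x,u)$ for some $(x,u)$. These arrows form the \emph{influence graph}. By a \emph{component} we mean a strongly connected component of this graph.

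A set $S$ of DMs is \emph{closed} if $j\to i$ and $i\in S$ imply $j\in S$. For a member of a closed set, $g^i(\pi)$ depends only on $\pi^S$. We call $\pi^S$ an \emph{equilibrium of $S$} if these gaps vanish for all $i\in S$.

\begin{definition}
A game is \emph{extendable} if, for every closed set $S$, every deterministic equilibrium of $S$ is the restriction of a member of $\Pi_{\rm eq}$. The case $S=\emptyset$ is included and says that $\Pi_{\rm eq}\ne\emptyset$.
\end{definition}

\begin{definition}
A directed graph is \emph{safe} if no component with two or more vertices is entered by an edge from outside it.
\end{definition}

Strongly connected graphs, acyclic graphs, and all graphs on two vertices are safe. The influence graph is complete, and hence safe, if each DM has some effect on the state transitions. It is also complete for generic costs when each DM has at least two decisions.

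A \emph{satisficing path} is a sequence in $\Pi$ along which a DM changes its policy only when it is not best replying. A game is \emph{generalized weakly acyclic} if such a path leads from each $\pi\in\Pi$ to $\Pi_{\rm eq}$ \cite{GenWAG}. The strict best and better reply paths of \cite{AY}, with one or several DMs moving at a time, are satisficing paths. Thus all games covered in \cite{AY} are generalized weakly acyclic.

\begin{proposition}\label{pr:ext}
A game is extendable in each of the following cases:
\begin{enumerate}
\item[(i)] it is generalized weakly acyclic;
\item[(ii)] its influence graph is safe and $\Pi_{\rm eq}\neq\emptyset$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $\pi^S$ be a deterministic equilibrium of a closed set $S$.

In case (i), complete $\pi^S$ arbitrarily and follow a satisficing path to $\Pi_{\rm eq}$. The members of $S$ are best replying at every step, so they never move.

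In case (ii), fix $\hat\pi\in\Pi_{\rm eq}$. The set $S$ is a union of components. Each component outside $S$ with two or more members is closed, and we give its members their policies in $\hat\pi$. The remaining components are single DMs. Take them in a topological order, and give each a deterministic best reply to the policies already assigned to its influencers. All gaps are then zero.
\end{IEEEproof}

\section{Q-Learning in Stochastic Dynamic Games}\label{se:learn}

\subsection{Learning Paradigm}

The information structure is that of \cite{AY}. DM$^i$ knows $\mathbb X$, $\mathbb U^i$, and $\beta^i$. It observes the states, its own decisions, and its own realized costs $\hat c^i_t$. We allow these costs to be noisy: they are uniformly bounded, with conditional mean $c^i(x_t,u_t)$ given $u_t$ and the past. The DMs randomize independently. They know neither $N$ nor the influence graph.

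DM$^i$ fixes its own integer \emph{revision times} $0=t^i_0<t^i_1<\cdots$. Its $k$th exploration phase is $[t^i_k,t^i_{k+1})$ and has length $T^i_k=t^i_{k+1}-t^i_k$.

\subsection{Q-Learning on Private Schedules}

A DM that moves only when it is not best replying can keep the others away from equilibrium forever. We therefore add a second test, which looks for abrupt changes in a DM's observations. To make its own revisions noticeable, each DM also keeps two private experimentation distributions and may exchange one for the other when it revises.

A \emph{mode} of DM$^i$ is a pair $m^i=(\pi^i,\sigma^i)\in\Pi^i\times\{0,1\}$, consisting of a baseline policy and a \emph{label}. Write $z^i_t=(x_t,u^i_t)$ and $Y^i_t=(\hat c^i_t,e_{x_{t+1}})$, where $e_x$ is the unit vector of the state $x$. Throughout, $|\cdot|$ applied to an array denotes the maximum norm.

\begin{algorithm}[for DM$^i$]\label{al:1}

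\noindent\emph{Parameters.} Choose revision times, numbers $d^i\ge3$, $b^i>1$, and $0<\eta^i\le1/(2|\Pi^i|)$, and positive tolerances $\delta^i_t\to0$ with $\liminf_t\delta^i_t\log t>0$. Put
$$\rho^i_t=\big(\log(t+d^i)\big)^{-b^i},\qquad w^i_t=\Big\lceil e^{\sqrt{\log(t+d^i)}}\Big\rceil .$$
Divide time into consecutive \emph{blocks}, where a block that starts at $t$ is $[t,t+w^i_t)$.

\noindent\emph{Initialization.} Draw $\nu^{i,0}$ and $\nu^{i,1}$ independently and uniformly from the simplex of distributions on $\mathbb U^i$. Fix any initial mode and any array $Q^i_0$.

\noindent\emph{At each time $t\ge0$, do the following.}
\begin{enumerate}
\item \emph{Change test.} For a block $B$ and a pair $z\in\mathbb X\times\mathbb U^i$, let $\bar Y^i_B(z)$ be the average of $Y^i_s$ over the times $s\in B$ with $z^i_s=z$, or zero if there are none. If a block $B$ has just ended and it has a predecessor $B'$, raise an \emph{alarm} at time $t$ when
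$$|\bar Y^i_B-\bar Y^i_{B'}|>(w^i_t)^{-1/4}.$$
\item \emph{Revision.} If $t=t^i_k$ with $k\ge1$, DM$^i$ is \emph{free} at $t$ when it raised an alarm in $(t^i_{k-2},t^i_k]$ (with $t^i_{-1}=0$), or when
\begin{equation}\label{eq:test}
g(\pi^i_{t-1},Q^i_t)>\delta^i_t .
\end{equation}
A free DM draws $m^i_t=(\pi^i_t,\sigma^i_t)$ from any distribution, possibly depending on its history, that gives each mode probability at least $\eta^i$. In all other cases the mode is retained.
\item \emph{Decision.} Draw $u^i_t$ from $(1-\rho^i_t)\pi^i_t(x_t)+\rho^i_t\nu^{i,\sigma^i_t}$, and observe $\hat c^i_t$ and $x_{t+1}$.
\item \emph{Update.} With $\alpha=(T^i_k)^{-1/2}$, where $k$ is the current phase, set
\begin{align*}
Q^i_{t+1}(z^i_t)={}&(1-\alpha)Q^i_t(z^i_t)\\
&+\alpha\big[\hat c^i_t+\beta^i\min_vQ^i_t(x_{t+1},v)\big].
\end{align*}
The other entries are unchanged.
\end{enumerate}
\end{algorithm}

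The draw in step 2 may be uniform. It may also put most of its weight on the inertial best reply of \cite{AY}.

\begin{assumption}\label{as:1}
Each state can be reached from each state with positive probability under some finite sequence of joint decisions.
\end{assumption}

\begin{assumption}\label{as:2}
For each $i$, $\liminf_k(\log T^i_k)/\log k>0$, and there is $R^i\ge1$ such that
$$T^i_{k+1}\le R^iT^i_k\quad\text{and}\quad T^i_k\le R^iT^i_l\qquad\text{for all }k\le l.$$
\end{assumption}

Assumption~\ref{as:1} is the one made in \cite{AY}. Assumption~\ref{as:2} restricts each schedule separately. It admits $T^i_k=\lceil(k+1)^a\rceil$ for any $a>0$, as well as $T^i_k=2^k$, and it is preserved when the lengths are multiplied by factors bounded above and away from zero.

Put $R=\max_iR^i$ and $\eta=\min_i\eta^i$, and let $\nu$ be the collection of all the $\nu^{i,\sigma}$. We measure time in \emph{rounds}: $\theta_0=0$, and $\theta_{r+1}$ is the first time by which each DM has had a revision time later than $\theta_r$. Let $\tau$ be the first time from which the joint baseline policy $\pi_t$ is constant and belongs to $\Pi_{\rm eq}$, with $\tau=\infty$ if there is no such time.

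\begin{theorem}\label{th:main}
Let the game be extendable, let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let each DM run Algorithm~\ref{al:1} with parameters of its own choosing.
\begin{enumerate}
\item[(i)] $P[\tau<\infty]=1$. Thus, almost surely, there is $\pi^*\in\Pi_{\rm eq}$ such that $\pi_t=\pi^*$ for all large $t$, and the randomized policies actually used converge to $\pi^*$.
\item[(ii)] There is an integer $A$, depending only on $N$ and $R$, with the following property. For almost every $\nu$ there are $c>0$ and $r_0$ such that, for all $r\ge r_0$ and $\ell\ge0$,
$$P[\tau>\theta_{r+\ell A}\mid\nu]\le e^{-c(\log\theta_r)^2}+(1-\eta^A)^\ell .$$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{ap:tests} and~\ref{ap:main}.
\end{IEEEproof}

The idea of the proof is as follows. After some time the tests make no mistakes, and each change of label frees every DM that it influences. With common phases, it would suffice for this signal to spread and for all DMs to draw the same equilibrium together. On private schedules this argument fails. A fast DM that draws its part of an equilibrium will almost certainly abandon it before a slow DM moves. We show instead that the DMs can be brought to their parts one at a time, with fast DMs being recalled after slow ones have moved. The number of draws that must come out right is bounded in terms of $N$ and $R$ alone, however far apart the time scales are.

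\begin{remark}
The first term in part (ii) accounts for statistical errors, and the second for the search. Unlike the corresponding estimate in \cite{AY}, the second term does not involve the length of a best reply path. If $T^i_k$ is of order $k^{a^i}$ for each $i$, then $\theta_r=O(r^{1+\max_ia^i})$. Taking $\ell=r$ then shows that, given $\nu$, all moments of $\tau$ are finite.
\end{remark}

\section{Generalizations}\label{se:gen}

\subsection{Learning Whenever a Deterministic Equilibrium Exists}

Extendability cannot simply be dropped, and the obstruction can be described exactly in terms of the influence graph. By a \emph{decentralized algorithm} we mean any rule by which each DM selects its decisions and its baseline policies $\pi^i_t\in\Pi^i$ from the information listed in Section~\ref{se:learn}. The rule may also use the DM's index, the influence graph, a common clock, and a random seed shared by all DMs.

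\begin{theorem}\label{th:graph}
Let $D$ be a directed graph without loops on $\{1,\dots,N\}$.
\begin{enumerate}
\item[(i)] If $D$ is safe, then, under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~\ref{al:1} has $P[\tau<\infty]=1$ in every game with influence graph $D$ and $\Pi_{\rm eq}\ne\emptyset$.
\item[(ii)] If $D$ is not safe, there are two single-state games with influence graph $D$ and $\Pi_{\rm eq}\ne\emptyset$ such that, for every decentralized algorithm and every $t$, the probabilities of $\{\pi_t\in\Pi_{\rm eq}\}$ in the two games add up to at most one.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:graph}.
\end{IEEEproof}

Part (ii) is an indistinguishability argument of the kind used in \cite{HM,Bab}. Babichenko \cite{Bab} also shows that completely uncoupled dynamics cannot make the \emph{realized play} settle at a pure equilibrium in all generic games that have one. This is consistent with part (i), which concerns the baseline policies: in Algorithm~\ref{al:1}, experimentation fades but never stops.

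\subsection{Learning in Arbitrary Games}

Randomized baseline policies allow approximate equilibria to be learned in every game, on the same schedules. Let DM$^i$ choose $\epsilon^i>0$ and an integer $q^i\ge1$. Let $\Gamma^i\subset\Delta^i$ consist of the policies whose probabilities are multiples of $1/q^i$. In Algorithm~\ref{al:1}, replace $\Pi^i$ by $\Gamma^i$, and replace the right side of \eqref{eq:test} by $\epsilon^i+\delta^i_t$. Let $\bar c^i>0$ be a bound on $|c^i|$.

\begin{theorem}\label{th:all}
Consider any finite discounted stochastic game. Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and suppose that
\begin{equation}\label{eq:grid}
\sum_j\frac{|\mathbb U^j|}{q^j}\le\min_i\frac{\epsilon^i(1-\beta^i)^2}{3\bar c^i}.
\end{equation}
Under the modified algorithm, $\pi_t$ is almost surely equal, for all large $t$, to a single joint policy $\pi^*$ satisfying
$$J^i_x(\pi^*)\le\min_{\pi^i\in\Delta^i}J^i_x(\pi^i,\pi^{*-i})+\frac{\epsilon^i}{1-\beta^i}\quad\text{for all }i,x.$$
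\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:all}.
\end{IEEEproof}

In contrast to Theorem~\ref{th:main}, this result requires some prior bounds on the game, through \eqref{eq:grid}.

\section{An Example: Coordination Coupled with Matching Pennies}\label{se:ex}

Take one state and four DMs with decisions in $\{0,1\}$. With $\oplus$ denoting addition modulo two, let
\begin{gather*}
c^1=c^2=u^1\oplus u^2,\qquad c^3=u^3\oplus u^4,\\
c^4=1\oplus u^1\oplus u^3\oplus u^4.
\end{gather*}
The first two DMs wish to agree. The last two wish to agree if $u^1=1$, and play matching pennies if $u^1=0$. Hence $(1,1,1,1)$ is an equilibrium, and no deterministic equilibrium has $u^1=0$. A satisficing path that starts with $u^1=u^2=0$ never changes these two decisions, so the game is not generalized weakly acyclic.

Now perturb each cost entry by less than $1/2$. All best replies stay the same, so the game is still not generalized weakly acyclic. For an open and dense set of such perturbations the influence graph is complete, and the game is therefore extendable. Thus Theorem~\ref{th:main} covers a nonempty open set of games to which the results of \cite{AY,GenWAG,Unsync} on deterministic equilibria do not apply. It covers them even if, say, $T^1_k=2^k$ and $T^i_k=k+1$ for $i>1$. In that case the other DMs have on the order of $2^{k/2}$ revision times during the $k$th phase of DM$^1$.

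\section{Concluding Remarks}\label{se:end}

Almost sure learning of deterministic equilibria by local Q-learning does not depend on weak acyclicity, on comparable time scales, or on knowledge of the game. The price is a random search, and a weak form of signaling through the experimentation distributions.

The constants in Theorem~\ref{th:main}(ii) are very large, and we make no claim of practical efficiency. Our phases must grow, so the result does not replace the high-probability statements of \cite{AY,Unsync} for phases of bounded length. We have not determined how far Assumption~\ref{as:2} can be weakened.

\appendices

\section{Accuracy of the Two Tests}\label{ap:tests}

Appendices~\ref{ap:tests} and~\ref{ap:main} treat Theorems~\ref{th:main} and~\ref{th:all} together. The baseline policies lie in arbitrary finite sets $\Gamma^i\subset\Delta^i$, and the threshold in \eqref{eq:test} is $\epsilon^i+\delta^i_t$ with $\epsilon^i\ge0$. For Theorem~\ref{th:main}, $\Gamma^i=\Pi^i$ and $\epsilon^i=0$.

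DM$^i$ \emph{switches} at $s$ if $m^i_s\ne m^i_{s-1}$. We write $\phi^i_p(s)$ for its $p$th revision time strictly after $s$, and put $b=\sum_ib^i$.

For a joint mode $m$, a number $\lambda>1$, and $z=(x,u^i)$, let $\mu^i(z;m,\lambda)$ be the expectation of $y^i(x,u)$ when the $u^j$, $j\ne i$, are independent with laws
\begin{equation}\label{eq:law}
(1-\lambda^{-b^j})\pi^j(x)+\lambda^{-b^j}\nu^{j,\sigma^j}.
\end{equation}
Let $\mu^i_t(z)$ be the same expectation under the laws actually used at time $t$. Then $\mu^i_t(z^i_t)$ is the conditional mean of $Y^i_t$ given the past, the modes at time $t$, and $z^i_t$. Both expectations depend only on the modes of the influencers of DM$^i$.

\begin{lemma}\label{lm:sep}
For almost every $\nu$, the following holds for all large $\lambda$. If $j\to i$, and the joint modes $m$ and $\tilde m$ give DM$^j$ different labels, then
$$|\mu^i(\cdot;m,\lambda)-\mu^i(\cdot;\tilde m,\lambda)|\ge\lambda^{-b-1}.$$
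\end{lemma}

\begin{IEEEproof}
There are finitely many choices of $i,j,m,\tilde m$, so fix one. Choose $z=(x,u^i)$ and a coordinate of $y^i(x,u^i,\cdot)$ that depends on $u^j$. Let $f(\lambda)$ be that coordinate of $\mu^i(z;m,\lambda)-\mu^i(z;\tilde m,\lambda)$.

Regard $f(2)$ as a polynomial in $\nu$ on the product of the affine hulls of the simplices. The variable $\nu^{j,\sigma^j}$, where $\sigma^j$ is the label in $m$, occurs only in the first term of the difference. That term does depend on it. Indeed, for each DM, \eqref{eq:law} defines an affine bijection of the affine hull of its simplex, and the multilinear extension of the chosen coordinate depends on its $j$th argument. Hence the polynomial is not identically zero, and $f(2)\ne0$ almost surely.

Fix such a $\nu$. Then $f(\lambda)$ is a finite sum of terms $a_e\lambda^{-e}$ with distinct exponents $e\in[0,b]$ and with coefficients that are not all zero. The nonzero term with the least exponent dominates as $\lambda\to\infty$.
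\end{IEEEproof}

From now on, fix a $\nu$ for which Lemma~\ref{lm:sep} holds and all entries are positive. All probabilities are conditional on it. Constants and the symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\nu$, the game, and the parameters, but not on the sample path.

Put $L_s=\lceil(\log s)^{b|\mathbb X|+2}\rceil$. Let $G_n$ be the event that the following two statements hold for all integers $s\ge\sqrt n$, all $i$ and $z$, and all intervals of times $I\subset[0,2s]$.
\begin{enumerate}
\item[(G1)] If $z^i_t=z$ for exactly $p$ times $t\in I$, then
$$\Big|\sum_{t\in I:\,z^i_t=z}\big(Y^i_t-\mu^i_t(z)\big)\Big|\le\sqrt p\,\log s .$$
\item[(G2)] If $I$ contains at least $L_s$ times, then $z^i_t=z$ for some $t\in I$.
\end{enumerate}

\begin{lemma}\label{lm:good}
There is $c>0$ such that $P[G_n]\ge1-e^{-c(\log n)^2}$ for all large $n$.
\end{lemma}

\begin{IEEEproof}
List the terms $Y^i_t-\mu^i_t(z)$ at the successive visits to $z$, and append zeros if the visits end. This is a bounded martingale difference sequence. By the Azuma--Hoeffding inequality, a given run of $p$ consecutive terms violates the bound in (G1) with probability $O(e^{-c_1(\log s)^2})$. There are $O(s^2)$ runs to consider.

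Up to time $2s$, each joint decision has conditional probability at least $c_2(\log s)^{-b}$. By Assumption~\ref{as:1}, whatever the past, a given pair $z$ is then visited within $|\mathbb X|$ steps with probability at least $c_3(\log s)^{-b|\mathbb X|}$. An interval of length $L_s$ therefore misses $z$ with probability $O(e^{-c_4(\log s)^2})$. There are $O(s)$ such intervals.

Summing these bounds over $s\ge\sqrt n$ proves the lemma.
\end{IEEEproof}

We next record some consequences of Assumption~\ref{as:2}. For $k\ge1$,
\begin{equation}\label{eq:ratio}
t^i_{k+1}\le(1+R)t^i_k .
\end{equation}
Also, $t^i_{k+1}\le R(k+1)T^i_k$, and there is $a>0$ with $T^i_k\ge k^a$ for large $k$. Hence $t^i_{k+1}\le2R(T^i_k)^{1+1/a}$ for large $k$. It follows that there is $\gamma\in(0,1/2)$ such that, for all $i$ and all large $s$,
\begin{equation}\label{eq:long}
t^i_k\le s<t^i_{k+1}\ \Longrightarrow\ T^i_{k-3},\dots,T^i_{k+1}>s^\gamma .
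\end{equation}
In particular, the interval $I_s=[s-s^\gamma/2,\,s+s^\gamma/2]$ contains at most one revision time of each DM.

\begin{lemma}\label{lm:Q}
Let $n$ be large, let $G_n$ hold, and let $s=t^i_k\ge n$. If no influencer of DM$^i$ switches in $(t^i_{k-1},s)$, then
$$\big|Q^i_s-Q^i_{\pi^{-i}_{s-1}}\big|=o(1/\log s).$$
\end{lemma}

\begin{IEEEproof}
We drop the index $i$ and consider only times in the phase $[t_{k-1},s]$. Let $\alpha=T_{k-1}^{-1/2}\le s^{-\gamma/2}$. Write $Q^*$ for the optimal Q-factors in the statement, and put $V^*(x)=\min_vQ^*(x,v)$. Let $h$ be the linear functional for which $h(Y_t)=\hat c_t+\beta V^*(x_{t+1})$. By \eqref{eq:bell},
$$h(\mu_t(z))=Q^*(z)+O(\bar\rho),\qquad\bar\rho:=\sum_j\rho^j_{t_{k-1}}.$$
By \eqref{eq:ratio} and the condition $b^j>1$, we have $\bar\rho=o(1/\log s)$.

Define an auxiliary array by $Z_{t_{k-1}}=0$ and
$$Z_{t+1}(z_t)=(1-\alpha)Z_t(z_t)+\alpha\big[h(Y_t)-Q^*(z_t)\big],$$
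with the other entries unchanged. Fix $z$ and $t$, and suppose that $z$ has been visited $p_0$ times in the phase before $t$. Let $\Sigma_p$ be the sum of the bracketed terms at the last $p$ of these visits. By (G1), $|\Sigma_p|=O(\sqrt p\log s+p\bar\rho)$. Let $X$ be an auxiliary geometric random variable with $P[X\ge p]=(1-\alpha)^{p-1}$. Unrolling the recursion gives
$$Z_t(z)=\alpha\,E_X\big[\Sigma_{\min(X,p_0)}\big].$$
Since $E[X]=1/\alpha$ and $E[\sqrt X]\le\alpha^{-1/2}$, we obtain $|Z_t|\le\zeta$ throughout the phase, where
$$\zeta=O(\sqrt\alpha\log s+\bar\rho)=o(1/\log s).$$

The remainder $D_t=Q_t-Q^*-Z_t$ satisfies
$$|D_{t+1}(z_t)|\le(1-\alpha)|D_t(z_t)|+\alpha\beta(|D_t|+\zeta).$$
Hence $F_t(z)=\max\{|D_t(z)|-\beta\zeta/(1-\beta),\,0\}$ satisfies
$$F_{t+1}(z_t)\le(1-\alpha)F_t(z_t)+\alpha\beta|F_t|.$$
Thus $|F_t|$ is nonincreasing. Over any interval in which each pair is visited at least $1/\alpha$ times, it is multiplied by at most $\beta+(1-\beta)/e<1$. By (G2), any $\lceil1/\alpha\rceil L_s$ consecutive times form such an interval. By \eqref{eq:long}, the phase contains at least $s^{\gamma/3}$ disjoint intervals of this length.

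The iterates $Q_t$ are uniformly bounded, because the costs are bounded and $\beta<1$. Therefore $|F_s|=o(1/\log s)$. The lemma follows from $|Q_s-Q^*|\le|F_s|+\zeta/(1-\beta)$.
\end{IEEEproof}

\begin{lemma}\label{lm:tests}
There is $n_0$ such that, on $G_n$ with $n\ge n_0$, the following hold for all $s\ge n$.
\begin{enumerate}
\item[(A)] If $s=t^i_k$ and no influencer of DM$^i$ switches in $(t^i_{k-3},s)$, then DM$^i$ is free at $s$ if and only if $g^i(\pi_{s-1})>\epsilon^i$.
\item[(B)] If $j\to i$ and DM$^j$ changes its label at $s$, then DM$^i$ is free at $\phi^i_1(s)$ or at $\phi^i_2(s)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $W(s)=e^{\sqrt{\log s}}$. This function grows faster than each power of $\log s$ and more slowly than each positive power of $s$. For $t\in I_s$, we have $w^i_t=(1+o(1))W(s)$ and $\rho^j_t=(\log s)^{-b^j}+O(s^{-1/2})$.

Let $s\ge\sqrt n$, and let $B\subset I_s$ be a block of DM$^i$ during which its influencers use the modes given by some joint mode $m$. By (G2), each pair is visited at least $\lfloor|B|/L_s\rfloor$ times in $B$. By (G1),
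\begin{align}
|\bar Y^i_B-\mu^i(\cdot;m,\log s)|&=O\big(\log s\sqrt{L_s/W(s)}+s^{-1/2}\big)\nonumber\\
&=o\big(W(s)^{-1/4}\big).\label{eq:block}
\end{align}

(A) Consider a change test performed at a time $t\in(t^i_{k-2},s]$. By \eqref{eq:ratio}, $t\ge s/(1+R)^2\ge\sqrt n$. The two blocks being compared lie in $I_t$, and by \eqref{eq:long} they also lie in $[t^i_{k-3},s)$. Applying \eqref{eq:block} with $t$ in place of $s$ shows that no alarm is raised.

It remains to consider the test \eqref{eq:test}. By Lemma~\ref{lm:Q}, its left side equals $g^i(\pi_{s-1})+o(\delta^i_s)$. If $g^i(\pi_{s-1})\le\epsilon^i$, the threshold $\epsilon^i+\delta^i_s$ is not exceeded. Otherwise, $g^i(\pi_{s-1})-\epsilon^i$ is at least a positive constant, because there are finitely many joint baseline policies. The threshold is then exceeded, since $\delta^i_s\to0$.

(B) Consider the block of DM$^i$ that contains $s$, together with the $N$ blocks before it and the $N$ blocks after it. All of them lie in $I_s$. In that interval, DM$^j$ revises only at $s$, and every other DM revises at most once. Hence one of the $N$ earlier blocks and one of the $N$ later blocks contain no revision time of any DM. The joint mode is constant on each of these two blocks, and the label of DM$^j$ differs between them.

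By Lemma~\ref{lm:sep} and \eqref{eq:block}, the averages of these two blocks differ by at least $\frac12(\log s)^{-b-1}$. They are at most $2N$ blocks apart, so the averages of some two consecutive blocks differ by at least $(\log s)^{-b-1}/(4N)$. This exceeds the alarm threshold, so an alarm is raised at a time in $I_s$.

Let $t^i_k\le s<t^i_{k+1}$. By \eqref{eq:long}, $I_s\subset(t^i_{k-1},t^i_{k+2}]$. The alarm therefore frees DM$^i$ at $t^i_{k+1}$ or at $t^i_{k+2}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

For a closed set $S$, call $\pi^S\in\Gamma^S$ \emph{acceptable} if $g^i\le\epsilon^i$ for all $i\in S$. Of the hypothesis on the game, we use only the following:
\begin{enumerate}
\item[(E)] Every acceptable policy of a closed set, possibly empty, extends to an acceptable policy of all the DMs.
\end{enumerate}
For $\Gamma^i=\Pi^i$ and $\epsilon^i=0$, this is extendability. In this appendix, $\tau$ is the first time from which $\pi_t$ is constant and acceptable.

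\subsection{Chains of Revisions}

Put $K=\lceil R(3R^2)^{2^N}\rceil$. A \emph{chain} is a sequence $(i_0,s_0),\dots,(i_p,s_p)$ in which $s_q$ is a revision time of DM$^{i_q}$, and
$$s_{q-1}<s_q\le\phi^{i_q}_2(s_{q-1})\qquad\text{for }q\ge1.$$
The chain is \emph{sparse} if $s_{q'}>\phi^{i_q}_K(s_q)$ whenever $q<q'$ and $i_q=i_{q'}$.

\begin{lemma}\label{lm:chain}
A sparse chain has fewer than $2^N$ terms.
\end{lemma}

\begin{IEEEproof}
We first show that, in any run of at most $2^N$ consecutive terms, some DM appears exactly once. Let $s$ be the first time in the run, and let $T^i(t)$ be the length of the phase of DM$^i$ that contains $t$. Let $\Lambda$ be the largest $T^i(s)$ among the DMs appearing in the run, and let it be attained by DM$^j$.

For a DM$^i$ in the run and $t\ge s$, we have
$$T^i(t)\le R(\Lambda+t-s).$$
Indeed, either the phase containing $t$ is the phase containing $s$ or the next one, or else its predecessor lies within $[s,t]$. We also have $\phi^i_2(t)-t\le(1+R)T^i(t)$. Hence, along the run, the numbers $\Lambda_q=\Lambda+s_q-s$ start at $\Lambda$ and satisfy
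$$\Lambda_{q+1}\le(1+R+R^2)\Lambda_q\le3R^2\Lambda_q.$$
The run therefore lasts less than $(3R^2)^{2^N}\Lambda\le K\Lambda/R$ time steps. If DM$^j$ appeared twice, sparsity would place at least $K$ of its phases inside the run, each of length at least $\Lambda/R$. This is impossible, so DM$^j$ appears once.

Next, suppose that a word uses at most $n$ letters and that each of its nonempty runs contains a letter exactly once. Then its length is at most $2^n-1$. This is the familiar bound for conflict-free colorings of intervals \cite{ELRS}. It follows by induction, since a letter that occurs once splits the word into two such words on at most $n-1$ letters.

If the chain had $2^N$ or more terms, the DMs in its first $2^N$ terms would form a word violating this bound.
\end{IEEEproof}

\subsection{Settled Sets}

A closed set $S$ is \emph{settled at round} $r\ge3$ if none of its members switches in $(\theta_{r-3},\theta_r]$ and $\pi^S_{\theta_r}$ is acceptable. The empty set is settled, and so is a union of settled sets. Let $S_r$ be the largest set that is settled at round $r$.

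Let $\mathcal F_t$ denote the history up to and including the revisions at time $t$. Then $S_r$ is $\mathcal F_{\theta_r}$-measurable. We will repeatedly use the fact that $s\le\theta_r$ implies $\phi^i_p(s)\le\theta_{r+p}$.

\begin{lemma}\label{lm:stay}
On $G_n$, with $n_0\le n\le\theta_r$, no member of $S_r$ is free after $\theta_r$. Consequently, $S_r\subset S_{r'}$ for all $r'\ge r$.
\end{lemma}

\begin{IEEEproof}
Suppose that $s=t^i_k$ is the first time after $\theta_r$ at which some member DM$^i$ is free. This DM has at least three revision times in $(\theta_{r-3},\theta_r]$, so $t^i_{k-3}>\theta_{r-3}$. No member of $S_r$ switches in $(\theta_{r-3},s)$, and their joint policy is acceptable. This contradicts (A).
\end{IEEEproof}

Put
$$M=(K+3)N^{2^N},\qquad H=2^{N+1}+K+2 .$$

\begin{lemma}\label{lm:grow}
For each $r\ge3$ there is an event $O_r\in\mathcal F_{\theta_{r+H}}$ with $P[O_r\mid\mathcal F_{\theta_r}]\ge\eta^M$ and with the following property. On $O_r\cap G_n$, where $n_0\le n\le\theta_r$, either $S_r$ contains all the DMs or $S_{r+H}$ strictly contains $S_r$.
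\end{lemma}

\begin{IEEEproof}
Write $S=S_r$. If $S$ contains all the DMs, we declare that $O_r$ holds. Otherwise, the complement of $S$ is a nonempty union of components. Choose a component $C$ in the complement that receives no edge from the rest of the complement. Then $S\cup C$ is closed. By (E), choose an acceptable $\pi^*$ extending $\pi^S_{\theta_r}$. Both choices are made by fixed rules.

\emph{Step 1: The event $O_r$.} We describe a list of \emph{demands} on the draws of the members of $C$. It is a device of the proof and does not alter the algorithm. Demands are generated by \emph{firings}, as follows.
\begin{enumerate}
\item[a)] At the first time in $(\theta_r,\theta_{r+4}]$ at which a member of $C$ is free, the lowest-numbered such member fires. If there is no such time, nobody ever fires.
\item[b)] A firing of DM$^j$ at time $s$ \emph{calls} each DM$^i$ in $C$ with $j\to i$, unless DM$^i$ has fired at a time $s'$ with $s'\le s<\phi^i_K(s')$.
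\item[c)] A called DM fires at the first later time at which it is free. This one firing answers all its pending calls.
\item[d)] When DM$^i$ fires, we demand that it draw the policy $\pi^{*i}$ and the label opposite to its current one.
\item[e)] At each of the $K+2$ revision times following a firing of DM$^i$, if it is free and does not fire, we demand that it draw its current mode.
\end{enumerate}
Order the demands by time, and then by the index of the DM. Let $O_r$ be the event that the first $M$ demands issued by time $\theta_{r+H}$ are met, or all of them if there are fewer. Each demand is determined before the draw that it concerns, and is met with conditional probability at least $\eta$. Hence $P[O_r\mid\mathcal F_{\theta_r}]\ge\eta^M$.

For the rest of the proof we work on $O_r\cap G_n$. By Lemma~\ref{lm:stay}, the members of $S$ never switch after $\theta_r$.

Suppose first that nobody fires. Then the modes in $S\cup C$ are constant on $[\theta_r,\theta_{r+4}]$. Applying (A) at the times $\phi^i_4(\theta_r)$, $i\in C$, shows that the policy of $S\cup C$ is acceptable. So $S\cup C$ is settled at round $r+4$, and Lemma~\ref{lm:stay} gives the conclusion. We may therefore assume that the initial firing occurs.

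\emph{Step 2: All demands are met.} Let DM$^i$ fire at times $s'<s''$. The second firing answers a call made at some time $s<s''$. We must have $s\ge s'$, since an earlier call would have been answered by time $s'$. Rule b) then gives $s\ge\phi^i_K(s')$, and hence
\begin{equation}\label{eq:sparse}
s''>\phi^i_K(s').
\end{equation}

Assign to each firing other than the initial one a \emph{parent}, namely a firing whose call it answers. This makes the firings into a rooted tree in which each vertex has at most $N-1$ children. Suppose that a parent fires at time $s$ and that its demand is met. It then changes its label at $s$. By (B), a child DM$^i$ fires no later than $\phi^i_2(s)$.

Now let $t$ be any time such that all demands before $t$ are met. For each firing up to time $t$, the path from the root to that firing is a chain, and it is sparse by \eqref{eq:sparse}. By Lemma~\ref{lm:chain}, it has at most $2^N-2$ edges. So there are at most $N^{2^N}$ firings up to time $t$, and all of them occur by time
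$$\theta_{r+4+2(2^N-2)}=\theta_{r+2^{N+1}}.$$
Each firing accounts for at most $K+3$ demands. Thus there are at most $M$ demands up to time $t$, and all are issued by time $\theta_{r+H}$.

If some demand were unmet, we could take $t$ to be the time of the first such demand, and this would contradict $O_r$. Therefore all demands are met, and there are finitely many firings, all by time $\theta_{r+2^{N+1}}$.

\emph{Step 3: The members of $C$ stop at $\pi^*$.} If DM$^j$ fires and $j\to i$ with $i\in C$, then DM$^i$ either has fired already or is called. In the latter case it fires, by (B). Since $C$ is strongly connected, every member fires. Let $f_i$ be the time of the last firing of DM$^i$. For $i,j\in C$ with $j\to i$, we have
\begin{equation}\label{eq:last}
f_j<\phi^i_K(f_i).
\end{equation}
Otherwise the firing at $f_j$ would call DM$^i$, which would then fire after $f_j>f_i$.

We claim that no DM$^i$ in $C$ switches after $f_i$. If this is false, choose $i\in C$ and a switch of DM$^i$ at a time $s=t^i_k>f_i$, with $s$ as small as possible. By rule e), $s\ge\phi^i_{K+3}(f_i)$. By \eqref{eq:last}, each influencer $j\in C$ of DM$^i$ then satisfies
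$$f_j<\phi^i_K(f_i)\le t^i_{k-3}.$$
By the minimality of $s$, each such influencer keeps, throughout $[f_j,s)$, the mode that it drew at $f_j$. The policy in that mode is $\pi^{*j}$. Likewise, $\pi^i_{s-1}=\pi^{*i}$. The remaining influencers belong to $S$; they do not switch, and they also use their policies in $\pi^*$. Thus $g^i(\pi_{s-1})=g^i(\pi^*)\le\epsilon^i$, and (A) shows that DM$^i$ is not free at $s$. This contradiction proves the claim.

It follows that the members of $S\cup C$ use $\pi^*$ and do not switch after $\theta_{r+2^{N+1}}$. Since $H\ge2^{N+1}+3$, this set is settled at round $r+H$.
\end{IEEEproof}

\subsection{Proof of part (ii)}

Put $A=N(M+H)$. Let $r\ge3$ be large enough that $n=\theta_r$ is at least $n_0$ and satisfies the bound in Lemma~\ref{lm:good}. Divide the events
$$O_r,\ O_{r+H},\ \dots,\ O_{r+(\ell N-1)H}$$
into $\ell$ groups of $N$ consecutive events. Given the past, all the events of a group hold with probability at least $\eta^{NM}\ge\eta^A$. The probability that this happens for no group is therefore at most $(1-\eta^A)^\ell$.

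Suppose that it happens for some group, and that $G_n$ holds. By Lemma~\ref{lm:grow}, all the DMs are settled at the end of that group. By Lemma~\ref{lm:stay}, they never switch again. Hence $\tau\le\theta_{r+\ell NH}\le\theta_{r+\ell A}$. Lemma~\ref{lm:good} now gives the stated bound.

\subsection{Proof of part (i)}

Let $\ell\to\infty$ and then $r\to\infty$ in part (ii). This gives $P[\tau=\infty\mid\nu]=0$ for almost every $\nu$, and so $P[\tau<\infty]=1$. The policies actually used have the same limit as the baseline policies, because $\rho^i_t\to0$.

\section{Proof of Theorem~\ref{th:graph}}\label{ap:graph}

Part (i) follows from Proposition~\ref{pr:ext}(ii) and Theorem~\ref{th:main}.

For part (ii), let $j\to i_1$ be an edge entering a component with at least two vertices from outside. Choose a cycle $i_1\to i_2\to\cdots\to i_p\to i_1$ with $p\ge2$ in that component. For $\kappa\in\{0,1\}$, define a single-state game with decisions in $\{0,1\}$, any fixed discount factors, and noiseless costs
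$$c^i(u)=2\sum_{l:\,l\to i\text{ in }D}u^l+\tilde c^i(u).$$
Here
\begin{align*}
\tilde c^{i_1}&=u^{i_1}\oplus u^{i_p}\oplus u^j\oplus\kappa,\\
\tilde c^{i_q}&=u^{i_q}\oplus u^{i_{q-1}}\qquad(2\le q\le p),
\end{align*}
and $\tilde c^i=0$ for the DMs outside the cycle.

The term $\tilde c^i$ involves only DM$^i$ and its predecessors in $D$. It takes values in $\{0,1\}$, so it cannot cancel a change in the first term of $c^i$. Hence the influence graph is exactly $D$. The first term does not affect best replies. A joint decision is therefore an equilibrium if and only if all decisions on the cycle agree and $u^j=\kappa$. In particular, both games have deterministic equilibria.

Let $S$ consist of $j$ and all vertices from which $j$ can be reached. This set is closed. It does not contain $i_1$, because $j$ lies outside the component of $i_1$. The costs of the members of $S$ thus depend neither on $\kappa$ nor on decisions made outside $S$. By induction on time, for each value of the random seeds, their observations, decisions, and baseline policies are the same in the two games. Hence $\pi^j_t$ has the same law in both. The two probabilities in the statement add up to at most
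$$P[\pi^j_t=0]+P[\pi^j_t=1]=1 .$$

\section{Proof of Theorem~\ref{th:all}}\label{ap:all}

By Appendix~\ref{ap:main} and \eqref{eq:gap}, it suffices to verify (E). Let $\pi^S$ be an acceptable policy of a closed set $S$. With $\pi^S$ held fixed, the other DMs face a finite discounted stochastic game, which has a stationary equilibrium \cite{Fink}. This gives $\tilde\pi\in\Delta$ extending $\pi^S$, with $g^i(\tilde\pi)=0$ for all $i\notin S$.

For each $j\notin S$, round $\tilde\pi^j$ to a policy $\pi^{*j}\in\Gamma^j$ whose distribution in each state is within $|\mathbb U^j|/q^j$ of that of $\tilde\pi^j$ in the $\ell_1$ norm. Put $\pi^{*S}=\pi^S$. The gaps of the members of $S$ are unchanged, because $S$ is closed.

Let $\xi$ denote the left side of \eqref{eq:grid}, and let $i\notin S$. In each state, rounding changes the law of $u^i$ and the law of $u^{-i}$ by at most $\xi$ in the $\ell_1$ norm. The optimal Q-factors and the bracket in \eqref{eq:bell} are bounded by $\bar c^i/(1-\beta^i)$. Since the right side of \eqref{eq:bell} is a $\beta^i$-contraction,
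$$\big|Q^i_{\pi^{*-i}}-Q^i_{\tilde\pi^{-i}}\big|\le\frac{\xi\bar c^i}{(1-\beta^i)^2}.$$
Therefore
$$g^i(\pi^*)\le\frac{2\xi\bar c^i}{(1-\beta^i)^2}+\frac{\xi\bar c^i}{1-\beta^i}\le\epsilon^i,$$
where the last inequality uses \eqref{eq:grid}. Thus $\pi^*$ is acceptable, and (E) holds.

\begin{thebibliography}{99}

\bibitem{AY} G.~Arslan and S.~Y\"uksel, ``Decentralized Q-learning for stochastic teams and games,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017; arXiv:1506.07924.

\bibitem{GenWAG} B.~Yongacoglu, G.~Hickey, G.~Arslan, L.~Pavel, and S.~Y\"uksel, ``Satisficing paths to equilibrium, generalized weakly acyclic games, and learning,'' arXiv:2403.18086.

\bibitem{Unsync} B.~Yongacoglu, G.~Arslan, and S.~Y\"uksel, ``Unsynchronized decentralized Q-learning: Two timescale analysis by persistence,'' arXiv:2308.03239.

\bibitem{Gao} Z.~Gao, Q.~Ma, T.~Ba\c{s}ar, and J.~R.~Birge, ``Finite-sample analysis of decentralized Q-learning for stochastic games,'' arXiv:2112.07859.

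\bibitem{Teams} B.~Yongacoglu, G.~Arslan, and S.~Y\"uksel, ``Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information,'' \emph{IEEE Trans. Automat. Control}, vol.~67, 2022.

\bibitem{Satisficing} B.~Yongacoglu, G.~Arslan, and S.~Y\"uksel, ``Satisficing paths and independent multiagent reinforcement learning in stochastic games,'' \emph{SIAM J. Math. Data Sci.}, vol.~5, 2023.

\bibitem{Donmez} A.~S.~Donmez, Y.~Arslantas, and M.~O.~Sayin, ``Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games,'' arXiv:2602.00606.

\bibitem{Kiremitci} S.~T.~Kiremitci, A.~S.~Donmez, and M.~O.~Sayin, ``Decentralized optimal equilibrium learning in stochastic games via single-bit feedback,'' arXiv:2602.12830.

\bibitem{FY06} D.~P.~Foster and H.~P.~Young, ``Regret testing: Learning to play Nash equilibrium without knowing you have an opponent,'' \emph{Theoretical Economics}, vol.~1, 2006.

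\bibitem{GL} F.~Germano and G.~Lugosi, ``Global Nash convergence of Foster and Young's regret testing,'' \emph{Games Econ. Behav.}, vol.~60, 2007.

\bibitem{FY03} D.~P.~Foster and H.~P.~Young, ``Learning, hypothesis testing, and Nash equilibrium,'' \emph{Games Econ. Behav.}, vol.~45, 2003.

\bibitem{HM} S.~Hart and A.~Mas-Colell, ``Stochastic uncoupled dynamics and Nash equilibrium,'' \emph{Games Econ. Behav.}, vol.~57, 2006.

\bibitem{Young} H.~P.~Young, ``Learning by trial and error,'' \emph{Games Econ. Behav.}, vol.~65, 2009.

\bibitem{PY} B.~S.~R.~Pradelski and H.~P.~Young, ``Learning efficient Nash equilibria in distributed systems,'' \emph{Games Econ. Behav.}, vol.~75, 2012.

\bibitem{MYP} J.~R.~Marden, H.~P.~Young, and L.~Y.~Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM J. Control Optim.}, vol.~52, 2014.

\bibitem{Fink} A.~M.~Fink, ``Equilibrium in a stochastic $n$-person game,'' \emph{J. Sci. Hiroshima Univ. Ser. A-I}, vol.~28, 1964.

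\bibitem{Bab} Y.~Babichenko, ``Completely uncoupled dynamics and Nash equilibria,'' \emph{Games Econ. Behav.}, vol.~76, 2012.

\bibitem{ELRS} G.~Even, Z.~Lotker, D.~Ron, and S.~Smorodinsky, ``Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks,'' \emph{SIAM J. Comput.}, vol.~33, 2003.

\end{thebibliography}

\end{document}
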